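\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,fullpage}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\lp}{\circlearrowleft}
\newcommand{\eps}{\varepsilon}
\newcommand{\pspace}{\textsc{Pspace}}
\newcommand{\expspace}{\textsc{Expspace}}
\newcommand{\prob}{\textsc{DataNREContainment}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{Containment of Nested Regular Expressions with Data Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Containment of nested regular expressions (NREs) over graph databases is \pspace-complete, and is known to remain so with loop tests, the universal relation, Boolean node tests and node names. We show that it is still \pspace-complete when each node carries one data value and expressions can require, at any nesting depth, that the two ends of a path carry the same value. Named nodes, if there are any, must not share their values with other nodes. The left-hand query may also use data inequalities and arbitrary conjunctions. In contrast, a single data constant makes containment of NREs with data equality \expspace-complete.
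\end{abstract}

\section{Introduction}

A graph database stores both connections and data, and many queries need the two at once. One may ask for a chain of payments that returns to its original owner, or for a route that begins and ends in the same country. To optimize such queries we must be able to decide when one is contained in another.

The classical navigational languages see only the connections. Regular path queries \cite{CMW87} select the ends of paths whose labels belong to a regular language, and their two-way version \cite{CGLV00} can also follow edges backwards. Nested regular expressions, or NREs \cite{PAG10}, add a test $[R]$ for the existence of a side path. Reutter \cite{Reu13} placed containment of NREs in \pspace. The strongest extension of that theorem known to us is due to Nakamura \cite{Nak26}, who obtains the same bound with loop tests, the universal relation, Boolean node tests and node names (nominals).

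The usual way to add data to these languages is the operator $R_=$, which keeps those pairs selected by $R$ whose two nodes have the same value \cite{LMV16}. Kostylev, Reutter and Vrgo\v{c} \cite{KRV14,KRV18} proved that containment of regular expressions with this operator is \pspace-complete. Their bound covers neither inverses nor nesting tests, and to our knowledge the complexity of those cases has remained open.

We show that all these features can be combined. A \emph{data NRE} may use $R_=$ together with all the operators above. An \emph{extended data NRE} may also use the inequality $R_{\neq}$ and conjunctive queries over subexpressions, even under a star. We consider graphs with one value per node in which names are \emph{private}, meaning that a named node shares its value with no other node. This condition is void for queries without names, and it is no restriction for queries without data comparisons. The problem is the following.

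\begin{center}
\fbox{\begin{tabular}{ll}
Problem: & \prob\\
Input: & An extended data NRE $Q_1$ and a data NRE $Q_2$.\\
Question: & Does $Q_1\subseteq Q_2$ hold over all data graphs with private names?
\end{tabular}}
\end{center}

\begin{theorem}\label{thm:main}
\prob\ is \pspace-complete. If containment fails, it fails on a graph with at most $2^{(|Q_1|+|Q_2|)^{O(1)}}$ nodes.
\end{theorem}

The three \pspace\ bounds just cited are special cases of Theorem~\ref{thm:main}. The theorem also settles containment for positive Graph XPath with data equalities and no constants. Constants do raise the complexity. Let $\langle d\rangle$ be the test that the current node has the value $d$.

\begin{theorem}\label{thm:const}
Containment of NREs extended with $R_=$ and the test $\langle d\rangle$, for one fixed value $d$, is \expspace-complete. Hardness needs neither inverses nor nesting tests. Moreover, \prob\ becomes \expspace-hard if one name is allowed not to be private.
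\end{theorem}

Section~\ref{sec:sep} shows how to search for counterexamples of a special shape. Section~\ref{sec:general} proves that this shape is always enough, and Section~\ref{sec:const} proves Theorem~\ref{thm:const}.

\section{Preliminaries}

\subsection{Data graphs and queries}

\noindent\textbf{Data graphs.}
Let $\Sigma$, $P$ and $N$ be finite sets of edge labels, node labels and names. They are part of the input, and consist of the symbols used in the queries. A \emph{data graph} is a tuple $G=(V,E,\lambda,\rho,\nu)$. Here $V$ is a finite set of nodes, $E\subseteq V\times\Sigma\times V$, $\lambda:V\to 2^P$, $\nu:N\to V$, and $\rho$ maps each node to a \emph{value} from an infinite set disjoint from $V$. Except in Section~\ref{sec:const}, names are private: $\rho(v)=\rho(\nu(n))$ implies $v=\nu(n)$.

\medskip\noindent\textbf{Nested regular expressions with data.}
Data NREs are generated by the grammar
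\[
R\;:=\;\eps\mid a\mid a^-\mid R\cdot R\mid R+R\mid R^*\mid [R]
\mid\top\mid p\mid\neg p\mid n\mid R^{\lp}\mid R_=
\]
where $a\in\Sigma$, $p\in P$ and $n\in N$. The first seven cases give the ordinary NREs. An expression defines a relation $\sem{R}_G\subseteq V\times V$. The letter $a$ denotes the set of $a$-edges, $a^-$ its converse, $\eps$ the identity, and $\top$ all of $V\times V$. The tests $p$, $\neg p$ and $n$ denote the pairs $(v,v)$ with $p\in\lambda(v)$, $p\notin\lambda(v)$ and $v=\nu(n)$, respectively. The operators $\cdot$, $+$ and $*$ are composition, union and reflexive transitive closure. Finally,
\begin{align*}
\sem{[R]}_G&=\{(u,u)\mid (u,v)\in\sem{R}_G\text{ for some }v\},\\
\sem{R^{\lp}}_G&=\{(u,v)\in\sem{R}_G\mid u=v\},\\
\sem{R_=}_G&=\{(u,v)\in\sem{R}_G\mid \rho(u)=\rho(v)\}.
\end{align*}

Extended data NREs have two more operators, which can be nested freely with the others. The expression $R_{\neq}$ selects the pairs of $\sem{R}_G$ with different values. A \emph{conjunction}
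\[
\{z_1,z_2: R_1(y_1,y'_1)\wedge\dots\wedge R_j(y_j,y'_j)\},
\]
where $j\ge1$ and $z_1,z_2$ are distinct variables, is evaluated as a conjunctive query with all other variables existentially quantified. Thus intersection is available, and so are the regular queries of \cite{RRV17} when written out as formulas. The size $|R|$ is the number of symbols of $R$; subexpressions are not shared.

We write $Q_1\subseteq Q_2$ if $\sem{Q_1}_G\subseteq\sem{Q_2}_G$ for every $G$. A \emph{counterexample} is a triple $(G,s,t)$ with $(s,t)\in\sem{Q_1}_G\setminus\sem{Q_2}_G$.

\begin{example}
Suppose that the value of an account is its owner. The data NRE
\[
\bigl(\mathtt{pays}\cdot[\mathtt{reported}^-]\cdot(\mathtt{pays}^*)_=\cdot\mathtt{pays}\bigr)_=
\]
follows money that is paid into a reported account, reaches some account of the same intermediary, and is then paid back to some account of the original owner.
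\end{example}

A \emph{homomorphism} between data graphs is a map on nodes that preserves edges, keeps the set of labels of each node, sends the node named $n$ to the node named $n$, and sends nodes with equal values to nodes with equal values. By induction on $R$, a homomorphism from $H$ to $G$ maps $\sem{R}_H$ into $\sem{R}_G$ for every data NRE $R$.

\medskip\noindent\textbf{Complexity and expressiveness of data NREs.}
Data NREs are closed under converse, since converse can be pushed down to the letters. They express Boolean combinations of node labels. They also express the XPath test that an $R$-path and an $S$-path from the current node lead to equal values: it is $(R\cdot\top_{=}\cdot S')^{\lp}$, with $S'$ the converse of $S$.

One can regard $R_=$ as the intersection of $R$ with an equivalence relation. Nakamura's results on intersection \cite{Nak24} give \expspace\ in general, and \pspace\ when the intersection width is fixed. Under this translation the width grows with the nesting of $R_=$, so those results do not yield Theorem~\ref{thm:main}. Neither of the two extra operators of $Q_1$ can be granted to $Q_2$: conjunction makes the problem \expspace-hard \cite{CGLV00}, and inequality makes it undecidable \cite{KRV18}.

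Our proof uses several known ideas. Reading a canonical counterexample as a string goes back to \cite{CGLV00,Reu13}. The use of path decompositions, with runs rebuilt from facts local to a bag, follows \cite{Nak24,Nak26}. Certifying rejection by a closed set is the method of Vardi \cite{Var89}, and the relevance of small minimal edge cuts to containment was shown by Figueira \cite{Fig20}. The difficulty specific to data is that nested comparisons remember a stack of values, and there are exponentially many stacks over a bag. We overcome it by placing a few nodes in each bag that separate its values from each other. It is then enough to record pieces of runs that involve a single value.

\subsection{A normal form}

We say that $Q_1$ and $Q_2$ are in \emph{normal form} if they use neither $[\,\cdot\,]$ nor $\top$.

\begin{lemma}\label{lem:normal}
\prob\ reduces in polynomial time to its restriction to normal forms. A counterexample for the new instance gives one with no more nodes for the original instance.
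\end{lemma}

\begin{proof}
Replace $[R]$ by $(R\cdot\top)^{\lp}$, and add to each conjunction the atom $\top(z_1,y)$ for each of its other variables $y$. This preserves the semantics and makes all conjunctions connected. Add a fresh letter $\tau$ to $\Sigma$, and let $U=\bigl(\sum_{a\in\Sigma}(a+a^-)\bigr)^*$. Replace $\top$ by $U$ in both queries, and prefix the first with the tests $(U\cdot n\cdot U)^{\lp}$ for all $n\in N$.

A counterexample for the old queries becomes one for the new queries once all possible $\tau$-edges are added. Conversely, let $(G,s,t)$ be a counterexample for the new queries. The connected component of $s$ contains $t$ and all named nodes. Evaluation of the new queries from $s$ depends only on this component, and on it $U$ denotes the universal relation. So the component, with its $\tau$-edges erased, is a counterexample for the old queries.
\end{proof}

In Sections~\ref{sec:sep} and~\ref{sec:general} the queries are in normal form, and $m=|Q_1|$.

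\section{Containment over separated decompositions}\label{sec:sep}

\noindent\textbf{Separated decompositions.}
For a data graph $G$, let $G^+$ be the undirected graph whose \emph{vertices} are the nodes of $G$ and their values. It has the edges of $G$, without labels or directions, and an edge between each node and its value.

A \emph{decomposition} of $G$ is a sequence $X_1,\dots,X_r$ of sets of nodes, each containing all named nodes, whose \emph{bags} $B_i=X_i\cup\rho(X_i)$ form a path decomposition of $G^+$. That is, the two ends of every edge lie together in some bag, and the indices of the bags containing any given vertex form a nonempty interval. Its \emph{width} is $\max_i|X_i|$. Since adjacent vertices have overlapping intervals, the following holds.
\begin{itemize}
\item[(P)] If $K$ is a connected component of $G^+-B_i$, then all bags that meet $K$ lie on one side of $B_i$. The bag next to $B_i$ on that side contains every vertex of $B_i$ adjacent to $K$.
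\end{itemize}

The decomposition is \emph{separated} if, for every $i$, each component of $G^+-B_i$ is adjacent to at most one value of $B_i$. Equivalently, every path of $G^+$ between two distinct values of $B_i$ has an inner vertex in $B_i$.

\medskip\noindent\textbf{Derivations.}
A \emph{goal} is a triple $(x,R,y)$, where $x,y$ are nodes and $R$ is a subexpression of $Q_1$. A derivation maintains a stack of goals. Each step rewrites the top goal by one of these rules.
\begin{itemize}
\item A goal $(x,a,y)$ or $(y,a^-,x)$ is removed after checking that $(x,a,y)\in E$.
\item A goal $(x,\theta,y)$, with $\theta$ one of $\eps,p,\neg p,n$, is removed after checking that $x=y$ and that $x$ passes the test $\theta$.
\item A goal $(x,R+S,y)$ becomes $(x,R,y)$ or $(x,S,y)$.
\item A goal $(x,R\cdot S,y)$ becomes $(x,R,z),(z,S,y)$ for a chosen node $z$.
\item A goal $(x,R^*,y)$ is removed after checking that $x=y$, or becomes $(x,R,z),(z,R^*,y)$ for a chosen node $z$, with the former on top.
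\item A goal $(x,R^{\lp},y)$, $(x,R_=,y)$ or $(x,R_{\neq},y)$ becomes $(x,R,y)$ after checking that $x=y$, $\rho(x)=\rho(y)$ or $\rho(x)\ne\rho(y)$, respectively.
\item A goal $(x,C,y)$, with $C$ a conjunction, becomes one goal per atom of $C$. Here $x,y$ are substituted for $z_1,z_2$, and chosen nodes for the other variables.
\end{itemize}
A \emph{derivation for $(s,t)$} leads from the single goal $(s,Q_1,t)$ to the empty stack. The rules restate the semantics, so one exists if and only if $(s,t)\in\sem{Q_1}_G$. By induction on $R$, a goal with expression $R$ never accounts for more than $|R|$ goals on the stack at once. Hence every stack has at most $m$ goals.

\medskip\noindent\textbf{Problem definition.}
A \emph{$W$-witness} consists of a counterexample $(G,s,t)$, a separated decomposition $X_1,\dots,X_r$ of $G$ of width at most $W$, and an $r$-step derivation for $(s,t)$ such that the stacks before and after step $i$ mention only nodes of $X_i$. In particular $s,t\in X_1$. The aim of this section is the following.

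\begin{proposition}\label{prop:search}
The existence of a $W$-witness can be decided in space polynomial in $|Q_1|+|Q_2|+W$. If there is one, there is one with at most $2^{(|Q_1|+|Q_2|+W)^{O(1)}}$ nodes.
\end{proposition}

\subsection{Automata for data NREs}

\noindent\textbf{Construction of $A$.}
We translate $Q_2$ into a linear-size automaton $A$, with initial state $q_0$ and final state $q_f$, by the usual inductive construction with $\eps$-transitions. Letters, inverse letters and tests give single transitions. For $R_=$, we add to the automaton for $R$ a new initial state, with an \emph{opening} transition to the old initial state, and a new final state, with a \emph{closing} transition from the old final state. These two transitions have \emph{type} $=$. We treat $R^{\lp}$ in the same way, with type $\lp$.

The \emph{level} of a state is the number of such pairs of transitions that enclose it. Opening raises the level by one, closing lowers it by one, and all other transitions preserve it. Let $k$ be the largest level.

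\medskip\noindent\textbf{Semantics.}
A \emph{walk} in $G$ is a sequence of pairs $(v,q)$, each obtained from the previous one by a specified transition of $A$. A transition labelled $a$ or $a^-$ follows an $a$-edge forwards or backwards. Every other transition stays at the current node, which must pass the test if there is one. An opening step at $v$ carries the \emph{action} $z$ and a closing step carries the action $\bar z$, where $z=\rho(v)$ for type $=$ and $z=v$ for type $\lp$. In both cases $z$ is a vertex of $G^+$.

Match the opening and closing steps of a walk as parentheses, ignoring their vertices. The walk is \emph{legal} if the two steps of every matched pair carry the same vertex. A walk through the automaton of a subexpression, from its initial to its final state, has no unmatched steps. Induction on the expression therefore shows that
\begin{equation}\label{eq:walk}
(u,v)\in\sem{Q_2}_G\quad\Longleftrightarrow\quad\text{there is a legal walk from $(u,q_0)$ to $(v,q_f)$.}
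\end{equation}

The \emph{effect} of a legal walk is the word of its unmatched actions. It consists of at most $k$ closing actions followed by at most $k$ opening actions. To \emph{reduce} a word is to delete factors $z\bar z$ repeatedly. Such a deletion removes one matched pair and leaves the rest of the matching unchanged. Consequently, suppose that a walk is cut into pieces, and let $\alpha$ consist of closing actions followed by opening actions. Then the walk is legal with effect $\alpha$ if and only if all pieces are legal and the concatenation of their effects reduces to $\alpha$.

\medskip\noindent\textbf{Facts.}
A \emph{fact} is a tuple $(u,q,\alpha,v,q')$, where $u,v$ are nodes, $q,q'$ are states, and $\alpha=\bar z^{\,i}z^j$ for a single vertex $z$ and $0\le i,j\le k$. Its \emph{support} consists of $u$, $v$ and, if $\alpha$ is nonempty, $z$. A legal walk from $(u,q)$ to $(v,q')$ is \emph{uniform} if its effect $\alpha$ has this form, and then $(u,q,\alpha,v,q')$ is the fact \emph{of} the walk.

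Fix a decomposition of $G$. A fact is \emph{local} if its support lies in some bag. A bag $B$ supports only polynomially many facts in $|B|+|Q_2|$. A set $F$ of local facts is \emph{closed} if it satisfies two conditions.
\begin{itemize}
\item[(C1)] $F$ contains the fact of every walk with at most one step.
\item[(C2)] Let $f_1,\dots,f_e\in F$ have their supports in a common bag, and let each start at the node and state where the previous one ends. Suppose that $f_1$ starts at $(u,q)$, that $f_e$ ends at $(v,q')$, and that the concatenation of their words reduces to $\alpha$. If $(u,q,\alpha,v,q')$ is a fact, then it belongs to $F$.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:search}}

The next lemma is the reason for separating the values of a bag.

\begin{lemma}\label{lem:local}
If the decomposition is separated, then every closed set contains every local fact of a uniform walk.
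\end{lemma}

\begin{proof}
Let $F$ be closed, and let $\pi$ be a uniform walk through the nodes $v_0,\dots,v_\ell$ whose fact is local, with support $S$. We use induction on $\ell$. For $\ell\le1$ apply (C1). Otherwise choose, among the bags containing $S$, a bag $B$ whose index is nearest to the interval of $v_1$.

Call a matched pair of $\pi$ \emph{hidden} if its vertex is not in $B$. Call a position of $\pi$ \emph{visible} if it does not lie after the opening step and before the closing step of a hidden pair. Cut $\pi$ at all visible positions whose node is in $B$; these include $0$ and $\ell$. The pieces are legal, and each hidden pair lies within one piece. As $B$ contains the values of its nodes, a step of a hidden pair never takes place at a node of $B$. For the same reason, a piece with one step has its support in $B$.

Consider a piece $\pi'$ with at least two steps. Its first step does not open a hidden pair, so the next position is visible. That position is not a cut, so its node is outside $B$. The first step thus follows an edge out of $B$, and carries no action. Symmetrically, the last step follows an edge into $B$ from a visible position.

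All visible inner positions of $\pi'$ have their nodes outside $B$. Two consecutive ones either are one step apart, or lie just before and just after a hidden pair. In the first case their nodes are equal or adjacent. In the second case their nodes are equal, or share a value that is not in $B$. Hence all these nodes lie in one component $K$ of $G^+-B$, and both ends of $\pi'$ are adjacent to $K$.

Now take an action that is unmatched in $\pi'$, and let $z$ be its vertex. The action neither belongs to a hidden pair nor is enclosed by one. So it takes place between visible inner positions, at a node $v\in K$. If it is unmatched in $\pi$, then $z\in S\subseteq B$. If it is matched in $\pi$, its pair is not hidden, and again $z\in B$. Since $v\notin B$, we must have $z=\rho(v)$. Thus $z$ is a value of $B$ adjacent to $K$, and by separation there is at most one such value. It follows that $\pi'$ is uniform, and that its support consists of vertices of $B$ adjacent to $K$.

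Suppose that $\pi'=\pi$. Then $v_1\in K$, and by (P) the next bag in the direction of $v_1$ also contains $S$. This contradicts the choice of $B$. So all pieces are shorter than $\pi$. Their facts are in $F$ by induction, and the fact of $\pi$ is in $F$ by (C2).
\end{proof}

\begin{lemma}\label{lem:cert}
For a separated decomposition and $s,t\in X_1$, we have $(s,t)\notin\sem{Q_2}_G$ if and only if some closed set omits $(s,q_0,\eps,t,q_f)$.
\end{lemma}

\begin{proof}
The local facts of uniform walks form a closed set, because walks can be concatenated. By Lemma~\ref{lem:local} this is the least closed set. By \eqref{eq:walk} it contains $(s,q_0,\eps,t,q_f)$ exactly when $(s,t)\in\sem{Q_2}_G$.
\end{proof}

\noindent\textbf{Checking separation.}
Let $L_i$ be the set of pairs of distinct vertices of $B_i$ that are joined by a path whose inner vertices, if any, lie in $(B_1\cup\dots\cup B_{i-1})\setminus B_i$. Then $L_1$ consists of the adjacent pairs. For $i>1$, distinct vertices $x,y\in B_i$ form a pair of $L_i$ if and only if they are adjacent, or there is a sequence from $x$ to $y$ with consecutive pairs in $L_{i-1}$ and inner members in $B_{i-1}\setminus B_i$. For one direction, concatenate the corresponding paths. For the other, a path with inner vertices has both ends in $B_{i-1}$ by (P), and we cut it at its vertices in $B_{i-1}$.

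Define $L'_i$ symmetrically, using the later bags. By (P), the decomposition is separated if and only if no $L_i$ or $L'_i$ contains a pair of two values.

\medskip\noindent\textbf{The algorithm.}
We guess a witness one bag at a time, and store only the information for two consecutive bags. Round $i$ does the following.
\begin{enumerate}
\item Guess $X_i$, with at most $W$ nodes including the named ones, together with their labels, their values and the edges among them. Specify which vertices of $B_i$ are inherited from $B_{i-1}$; all others are new. Inherited nodes keep their labels, values and mutual edges. After round~1, named nodes are always inherited. Check that names are private within $X_i$.
\item Check that all nodes on the stack are in $X_i$, and perform one derivation step inside $X_i$. In round~1 the stack is $(s,Q_1,t)$, for guessed $s,t\in X_1$.
\item Compute $L_i$ and guess $L'_i$. Check that neither contains a pair of two values and, if $i>1$, that $L'_{i-1}$ results from $L'_i$ by the recurrence.
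\item Guess a set $F_i$ of facts supported in $B_i$. Check (C1) for the walks inside $X_i$, and (C2) for $B_i$. If $i>1$, check that $F_i$ and $F_{i-1}$ agree on the facts supported in $B_i\cap B_{i-1}$. If $i=1$, check that $(s,q_0,\eps,t,q_f)\notin F_1$.
\item If the stack is empty, stop, and accept if $L'_i$ consists of the adjacent pairs of distinct vertices of $B_i$.
\end{enumerate}

Condition (C2) is checked by the saturation method for pushdown systems \cite{BEM97}. View $F_i$ as a finite automaton on the pairs $(v,q)$, subdividing its transitions into single actions. As long as possible, add a new $\eps$-transition between two states joined by a path labelled $z\bar z$. Afterwards, a path labelled $\alpha$ exists between two states exactly when the original automaton had a path between them whose label reduces to $\alpha$. So the check takes polynomial time. Identifiers of discarded vertices can be reused, and the whole procedure runs in nondeterministic polynomial space.

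If a $W$-witness exists, the algorithm can guess it together with the closed set from Lemma~\ref{lem:cert}, and it accepts.

Conversely, the bags of an accepting run glue together into a data graph $G$ with a decomposition. The bags containing a given set of vertices form an interval, so the guessed edges on $X_i$ are exactly those of $G$. Names are private, since every node shares a bag with all named nodes. Step~2 provides a derivation for $(s,t)$. The sets $L'_i$ are correct by backward induction from step~5, so the decomposition is separated. By the interval property again, the facts of $F=\bigcup_iF_i$ supported in $B_i$ are exactly those of $F_i$. Hence $F$ is closed and omits $(s,q_0,\eps,t,q_f)$. Lemma~\ref{lem:cert} gives $(s,t)\notin\sem{Q_2}_G$, so we have a $W$-witness.

Savitch's theorem makes the procedure deterministic. A shortest accepting run repeats no configuration, and each round creates at most $W$ nodes. This gives the size bound and proves Proposition~\ref{prop:search}.\qed

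\section{Containment of data NREs}\label{sec:general}

We now show that every counterexample can be replaced by a witness of polynomial width. The point is that in a canonical graph the nodes with a given value, however many they are, have few edges leading towards any other given value.

\medskip\noindent\textbf{Thin multigraphs.}
Let $M$ be an undirected multigraph with two \emph{terminals}, which may coincide. For a vertex $c$, a component of $M-c$ is \emph{inner} if it contains no terminal. An edge at $c$ is \emph{outer} if it is not a loop and does not lead to an inner component. We call $M$ \emph{$w$-thin} if, for every vertex $c$:
\begin{enumerate}
\item at most $2w$ edges join $c$ to any one inner component of $M-c$;
\item $c$ has at most $2w$ outer edges, and at most $w$ if $c$ is a terminal.
\end{enumerate}
In particular, at most $2w$ edges then join $c$ to any one component of $M-c$.

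\begin{lemma}\label{lem:thin}
The following operations produce thin multigraphs.
\begin{enumerate}
\item[(a)] Identifying the terminals of a $w$-thin multigraph gives a $w$-thin multigraph.
\item[(b)] Let $M$ be the union of edge-disjoint $w_i$-thin multigraphs $M_i$, possibly with additional isolated vertices. Suppose that no nonterminal vertex of an $M_i$ belongs to another $M_j$ or is a terminal of $M$. Then $M$ is $(\sum_iw_i)$-thin.
\item[(c)] The series composition of two $w$-thin multigraphs is $w$-thin.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the terminals $s\ne t$ of $M$ be identified. For every other vertex, the inner components and outer edges do not change. The merged vertex has no outer edges, and removing it leaves the components $K$ of $M-\{s,t\}$. If $K$ is adjacent to both $s$ and $t$, its edges to them were outer edges at $s$ and at $t$, so there are at most $w+w$. If $K$ is adjacent to only one of them, it was an inner component for that terminal, and the bound $2w$ applies.

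(b) For $c$ in $M_i$, an inner component of $M_i-c$ is also an inner component of $M-c$. Every non-loop edge at $c$ that does not lead to such a component is outer in some $M_i$. It suffices to bound the number of these remaining edges. If $c$ is a nonterminal vertex of $M_i$, there are at most $2w_i$, and $c$ is not a terminal of $M$. Otherwise there are at most $\sum_iw_i$.

(c) Count the remaining edges as in (b). A vertex other than the middle one lies in only one factor, and inherits its bounds from that factor. The middle vertex has at most $w+w$ remaining edges. If it is a terminal of the composition, then it equals both terminals of one factor. It has no outer edges in that factor, and so at most $w$ remaining edges.
\end{proof}

\noindent\textbf{Canonical graphs.}
Fix a counterexample $(G,s,t)$ and a derivation for $(s,t)$, with $r$ steps. Replay the derivation with formal \emph{tokens} in place of nodes. We start with two distinct tokens for $s$ and $t$, and take a fresh token each time a node is chosen. Let $h(x)$ be the node of $G$ for which the token $x$ stands.

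Let $\approx$ be the least equivalence on tokens that relates $x$ and $y$ whenever a step checks $x=y$. Let $\sim$ be the least equivalence that contains $\approx$ and relates $x$ and $y$ whenever a step checks $\rho(x)=\rho(y)$. Then $x\approx y$ implies $h(x)=h(y)$, and $x\sim y$ implies $\rho(h(x))=\rho(h(y))$.

The \emph{canonical graph} $H$ has the $\approx$-classes as nodes. The node of a token $x$ has the labels of $h(x)$, and its value is the $\sim$-class of $x$. The edges of $H$ are those checked by the derivation. Names will be assigned later. Let $M$ be the multigraph whose vertices are the values of $H$, with one edge for each step that checks an edge.

\begin{lemma}\label{lem:cut}
For every vertex $c$ of $M$, at most $2m$ edges join $c$ to any one component of $M-c$.
\end{lemma}

\begin{proof}
For an occurrence $g=(x,R,y)$ of a goal, define $M(g)$ like $M$, but using only the tokens and checks of the steps that process $g$ and its descendants. Its terminals are the classes of $x$ and $y$. These steps share no token other than $x$ and $y$ with the rest of the derivation. Therefore, inside the multigraph of an ancestor goal, $M(g)$ appears unchanged or with its terminals identified, and it meets the rest only in its terminals.

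We show by induction on $R$ that $M(g)$ is $|R|$-thin. If $R$ is atomic, $M(g)$ has at most one edge. If $R=S^*$, then $M(g)$ is a single vertex or a series composition of $|S|$-thin multigraphs, possibly with its terminals identified, so Lemma~\ref{lem:thin}(c) and (a) apply. In every other case, $M(g)$ is glued as in Lemma~\ref{lem:thin}(b) from the multigraphs of the immediate subgoals, each possibly with its terminals identified. The sizes of their expressions add up to at most $|R|$, so (a) and (b) apply. For the initial goal we obtain that $M$ is $m$-thin.
\end{proof}

\begin{proposition}\label{prop:witness}
If $Q_1\not\subseteq Q_2$, then there is a $W$-witness for $W=36m^3+|N|$.
\end{proposition}

\begin{proof}
Take $G$, $H$, $h$ and $M$ as above. We build a decomposition of $H$, make it separated, and then deal with the names.

\smallskip\noindent\emph{A first decomposition.}
A token is \emph{alive} at step $i$ if it occurs on the stack just before or just after that step. At most $4m$ tokens are alive at a step, and each token is alive during an interval of steps. Let $Y_i$ be the set of nodes of $H$ that contain a token alive at step $i$. Tokens compared by a step are both alive at that step. Hence the steps at which a given $\approx$-class or $\sim$-class has a live token form an interval. The ends of each edge are alive when the edge is checked. So $Y_1,\dots,Y_r$ is a decomposition of $H$ of width at most $4m$. For a value $c$, let $I(c)$ be its interval and let $b(c)=\min I(c)$.

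\smallskip\noindent\emph{Separating the values.}
For distinct values $c,c'$, let $K$ be the component of $M-c$ that contains $c'$. Let $Z(c,c')$ be the set of nodes of value $c$ that are adjacent in $H$ to a node with value in $K$. By Lemma~\ref{lem:cut}, $|Z(c,c')|\le2m$.

Every path of $H^+$ from $c'$ to $c$ meets $Z(c,c')$. Indeed, let $v$ be the first node of value $c$ on the path. The vertex before $v$ is not a value, since $c$ is the only value adjacent to $v$ and it ends the path. So that vertex is a node $u$. The part of the path up to $u$ projects to a walk in $M-c$ that starts at $c'$. Thus the value of $u$ is in $K$, and $v\in Z(c,c')$.

Writing $\rho$ for the value function of $H$, put
\[
Z(c)=\bigcup_{c'\in\rho(Y_{b(c)})\setminus\{c\}}Z(c,c'),
\qquad
X_i=Y_i\cup\bigcup_{c\in\rho(Y_i)}Z(c).
\]
Then $|Z(c)|\le8m^2$ and $|X_i|\le4m+32m^3\le36m^3$. All nodes of $Z(c)$ have value $c$, so no bag gains a value. A node of $Z(c)$ now has the interval $I(c)$, which contains its former interval. Hence $X_1,\dots,X_r$ is again a decomposition.

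To see that it is separated, let $c\ne c'$ be values in the $i$th bag, with $b(c')\le b(c)$. Since $b(c')\le b(c)\le i$, the value $c'$ lies in $\rho(Y_{b(c)})$. So $Z(c,c')\subseteq X_i$, and every path between $c$ and $c'$ has an inner vertex in the bag.

\smallskip\noindent\emph{Names.}
Let $v$ be a named node of $G$. Because names are private, $h^{-1}(v)$ is a union of $\sim$-classes. Merge all nodes of $H$ made of these tokens into one node, or create an isolated node if there are none. Give this node the names and labels of $v$, and a fresh value. Doing so for every named $v$ yields a data graph $H'$ with private names, and $h$ induces a homomorphism from $H'$ to $G$. Let $X'_i$ be the image of $X_i$ together with all named nodes. This is a decomposition of $H'$ of width at most $W$.

It is still separated. Suppose that a path joins two distinct values of a new bag and has no inner vertex in that bag. It contains no named node. So it contains no value of a named node either, as such a value has no other neighbour. It is therefore a path of $H^+$ that violates separation of the old bag, which is impossible.

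Let $s',t'$ be the nodes of $H'$ that contain the two initial tokens. The replayed derivation is a derivation for $(s',t')$ in $H'$. Its checks of edges, labels, names and equalities hold by construction. Its inequalities hold because they hold in $G$ and the homomorphism preserves equality of values. The stacks around step $i$ mention only nodes of $X'_i$. Finally $(s',t')\notin\sem{Q_2}_{H'}$, since otherwise the homomorphism would give $(s,t)\in\sem{Q_2}_G$.
\end{proof}

\subsection{Main proof}

We can now prove Theorem~\ref{thm:main}. On input $Q_1,Q_2$ we proceed as follows.
\begin{enumerate}
\item Put the queries in normal form, using Lemma~\ref{lem:normal}.
\item For the resulting queries, set $W=36m^3+|N|$.
\item Answer that containment holds if and only if there is no $W$-witness.
\end{enumerate}
A witness includes a counterexample, and by Proposition~\ref{prop:witness} every counterexample yields a $W$-witness. So the answer is correct. Since $W$ is polynomial in the input, Proposition~\ref{prop:search} gives both the space bound and the bound on the size of a counterexample. Hardness is inherited from containment of regular expressions, which is \pspace-complete \cite{MS72}.\qed

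\section{Containment with a data constant}\label{sec:const}

With a constant, two values can alternate along an arbitrarily long canonical path, and no small set of nodes separates them. We use this to prove Theorem~\ref{thm:const}.

\medskip\noindent\textbf{Lower bound.}
We reduce from the following \expspace-complete problem \cite{vEB97}. The input is a finite set $T$ of tiles, horizontal and vertical compatibility relations on $T$, tiles $t_0,t_f$, and a number $\ell\ge1$ in unary. The question is whether some rectangle with $2^\ell$ columns has a compatible tiling whose first tile is $t_0$ and whose last tile is $t_f$. We compare columns by means of mirrored addresses, an idea used by F\"urer \cite{Fur80} for regular expressions with intersection.

Let $\Gamma=T\cup\{0,1,\#,\$\}$. A \emph{cell} is a word $u\,t\,u'\sigma$ with $u,u'\in\{0,1\}^\ell$ and $t\in T$, where $\sigma=\$$ if $u=1^\ell$ and $\sigma=\#$ otherwise. We read $u$ as a column number, least significant bit first. Let $D$ be a regular expression of polynomial size for the sequences of cells that start with $0^\ell t_00^\ell\#$ and end with $1^\ell t_f1^\ell\$$.

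Write $\beta=0+1$, and let $\gamma_i$ be the sum of the expressions $\beta^j0\beta^{i-j-1}$ for $0\le j<i$. An \emph{error} is a factor of one of the following kinds, where $0\le i<\ell$ and $b,b'$ are distinct bits.
\begin{enumerate}
\item A factor in $b\,\beta^i\,T\,\beta^i\,b'$.
\item A factor in $b\,1^i(\#+\$)\beta^i\,b$ or, for $i\ge1$, in $b\,\gamma_i(\#+\$)\beta^i\,b'$.
\item A factor in $t\,\beta^\ell\#\beta^\ell\,t'$, where $t,t'$ are horizontally incompatible.
\item A factor $t\,u\,v\,u^{\mathrm{rev}}\,t'$, where $u\in\{0,1\}^\ell$, the word $v$ contains exactly one $\$$, and $t,t'$ are vertically incompatible.
\end{enumerate}
For a word of $D$, the absence of the first kind says that $u'$ is the reverse of $u$ in every cell. Given this, the absence of the second says that the column numbers count modulo $2^\ell$. The last two kinds are then exactly the violations of compatibility. So a tiling exists if and only if some word of $D$ has no error.

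Let $x$ be a new letter. For $w\in\Gamma^*$, let $G_w$ be the path that spells $w$ with each bit $b$ replaced by $bx$. The middle node of each $1x$ has value $d$, and all other nodes have a common value $d'\ne d$. Obtain $Q_1$ from $D$ by the substitution
\[
0\mapsto 0_=\cdot x_=,\qquad
1\mapsto(1\cdot\langle d\rangle\cdot x)_=,\qquad
a\mapsto a_=\quad\text{for the other letters }a.
\]
For every word $w$ of $D$, the query $Q_1$ selects the ends of $G_w$. Moreover, any pair selected by $Q_1$ in any graph is the image of the ends of such a $G_w$ under a homomorphism. Hence, for a data NRE $Q_2$, we have $Q_1\subseteq Q_2$ if and only if $Q_2$ selects the ends of $G_w$ for every word $w$ of $D$.

For a regular expression $R$ over $\Gamma$, let $\widehat R$ result from replacing each bit $b$ by $b\cdot x$. With $\Delta=\Gamma\setminus\{\$\}$, define
\[
J_0=\widehat\Delta^{\,*}\cdot\$\cdot\widehat\Delta^{\,*},
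\qquad
J_{i+1}=(0+1)\cdot\bigl(x\cdot J_i\cdot(0+1)\bigr)_=\cdot x .
\]
The new comparison in $J_{i+1}$ is between the middle nodes of the first and the last bit. On $G_w$ it succeeds exactly when these bits are equal. By induction, $J_i$ matches exactly the factors $u\,v\,u^{\mathrm{rev}}$ with $u\in\{0,1\}^i$ and exactly one $\$$ in $v$. The size of $J_\ell$ is $O(\ell+|T|)$.

Let $R$ be the sum of the regular expressions for the first three kinds of error, and put
\[
Q_2=\widehat\Gamma^{\,*}\cdot\Bigl(\widehat R+\sum_{t,t'}t\cdot J_\ell\cdot t'\Bigr)\cdot\widehat\Gamma^{\,*},
\]
where the sum ranges over the vertically incompatible pairs. Then $Q_2$ selects the ends of $G_w$ if and only if $w$ has an error. So $Q_1\not\subseteq Q_2$ if and only if a tiling exists. The reduction is polynomial, and it uses neither inverses nor nesting tests.

For the claim about names, replace $\langle d\rangle$ by $[(\top\cdot n)_=]$, and add to $G_w$ an isolated node with name $n$ and value $d$. The same argument applies.

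\medskip\noindent\textbf{Upper bound.}
Nakamura \cite[Corollary~6.6]{Nak24} proved that containment over graphs without data is in \expspace\ for expressions built from letters, names, $\eps$, $\top$, composition, union, intersection, converse and star. Finite graphs suffice for this problem, since every selected pair has a finite witness and these expressions are preserved under extensions of the graph.

Take a fresh letter $e$ and a name $n$, and let $S=(e+e^-)^*$. Translate $R_=$ to $R\cap S$, the test $[R]$ to $\eps\cap(R\cdot\top)$, and $\langle d\rangle$ to $\eps\cap(S\cdot n\cdot S)$. Given a counterexample for the original queries, add an isolated node with value $d$ and name $n$, and join all nodes of equal value by $e$-edges. This is a counterexample for the translations. Conversely, given a counterexample for the translations, assign a distinct value to each class of the equivalence $S$, with $d$ for the class of $n$. This is a counterexample for the original queries, and Theorem~\ref{thm:const} follows.\qed

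\begin{thebibliography}{99}

\bibitem{BEM97} A.~Bouajjani, J.~Esparza, and O.~Maler. Reachability analysis of pushdown automata: Application to model-checking. In \emph{CONCUR}, 1997.

\bibitem{CGLV00} D.~Calvanese, G.~De~Giacomo, M.~Lenzerini, and M.~Y. Vardi. Containment of conjunctive regular path queries with inverse. In \emph{KR}, 2000.

\bibitem{CMW87} I.~F. Cruz, A.~O. Mendelzon, and P.~T. Wood. A graphical query language supporting recursion. In \emph{SIGMOD}, 1987.

\bibitem{vEB97} P.~van Emde~Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}. Marcel Dekker, 1997.

\bibitem{Fig20} D.~Figueira. Containment of UC2RPQ: The hard and easy cases. In \emph{ICDT}, pages 9:1--9:18, 2020.

\bibitem{Fur80} M.~F\"urer. The complexity of the inequivalence problem for regular expressions with intersection. In \emph{ICALP}, 1980.

\bibitem{KRV14} E.~V. Kostylev, J.~L. Reutter, and D.~Vrgo\v{c}. Containment of data graph queries. In \emph{ICDT}, pages 131--142, 2014.

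\bibitem{KRV18} E.~V. Kostylev, J.~L. Reutter, and D.~Vrgo\v{c}. Containment of queries for graphs with data. \emph{J. Comput. Syst. Sci.}, 92:65--91, 2018.

\bibitem{LMV16} L.~Libkin, W.~Martens, and D.~Vrgo\v{c}. Querying graphs with data. \emph{J. ACM}, 63(2), 2016.

\bibitem{MS72} A.~R. Meyer and L.~J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. In \emph{SWAT}, 1972.

\bibitem{Nak24} Y.~Nakamura. Derivatives on graphs for the positive calculus of relations with transitive closure. arXiv:2408.08236.

\bibitem{Nak26} Y.~Nakamura. The equational theory of relational Kleene algebra with graph loop is PSPACE-complete. In \emph{FSCD}, 2026. Extended version: arXiv:2512.22930.

\bibitem{PAG10} J.~P\'erez, M.~Arenas, and C.~Gutierrez. nSPARQL: A navigational language for RDF. \emph{J. Web Semantics}, 8(4):255--270, 2010.

\bibitem{Reu13} J.~L. Reutter. Containment of nested regular expressions. arXiv:1304.2637, 2013.

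\bibitem{RRV17} J.~L. Reutter, M.~Romero, and M.~Y. Vardi. Regular queries on graph databases. \emph{Theory Comput. Syst.}, 61(1):31--83, 2017.

\bibitem{Var89} M.~Y. Vardi. A note on the reduction of two-way automata to one-way automata. \emph{Inf. Process. Lett.}, 30(5):261--264, 1989.

\end{thebibliography}
\end{document}
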